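# Metric entropy and the complexity of relaxed monotone mixed equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed equilibrium problems on a bounded, closed and convex set $C$. The data are Lipschitz in the second variable and relaxed $\xi$-monotone, where $\xi=|\cdot|^p$ for a continuous seminorm $|\cdot|$ and $1<p\le2$. We show that the number of queries needed for an $\varepsilon$-solution of Minty type is the $|\cdot|$-covering number of $C$ at scale $\varepsilon^{1/p}$, up to constant factors in the scale and a factor polynomial in $1/\varepsilon$. The upper bound holds in superreflexive spaces and comes from an iterative scheme with convex subproblems. The lower bound holds for every such set and seminorm in every Banach space, even for randomized methods. The restriction $p\le 2$ is necessary. As an application, we prove the same kind of two-sided estimate for approximate fixed points of $L$-Lipschitz self-maps, $L>1$, of an arbitrary compact convex set.

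**Keywords:** mixed equilibrium problems; relaxed monotonicity; KKM mappings; metric entropy; query complexity

## 1 Introduction

Let $C$ be a nonempty, bounded, closed and convex subset of a real Banach space $(E,\|\cdot\|)$. Given $f:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, put
$$F(x,y)=f(x,y)+\varphi(y)-\varphi(x).$$
The mixed equilibrium problem asks for $x\in C$ with
$$F(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
The bifunction $f$ is relaxed $\xi$-monotone if
$$f(x,y)+f(y,x)\le\xi(y-x),\quad\forall x,y\in C,\tag{1.2}$$
where $\xi$ is positively homogeneous of degree $p>1$. We consider functions $\xi$ that are continuous, convex and even. Equivalently, $\xi(w)=|w|^p$ for a continuous seminorm $|\cdot|$.

**Example 1.1** Let $f(x,y)=\langle Gx,y-x\rangle$.

(a) If $G$ is monotone, then (1.2) holds with $\xi=0$. If $G$ is only $1$-Lipschitz, it holds with $\xi=\|\cdot\|^2$.

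(b) If $G$ is the operator of a bimatrix game whose payoff matrices have a sum of rank $k$, then $\xi$ can be taken to be a nonnegative quadratic form of rank at most $k$.

(c) If $G$ is the stationary Navier–Stokes operator on a ball of divergence-free fields in $H^1_0$, in dimension two or three, then $\xi$ can be taken to be a multiple of $\|\cdot\|_{L^4}^2$, whatever the viscosity.

Fang and Huang [1] obtained solutions of relaxed monotone variational-like inequalities by the KKM technique. Wangkeeree and Preechasilp [2] carried this technique over to bifunctions satisfying (1.2) and proposed a shrinking projection method for (1.1). Their convergence proof uses the resolvent of [2, Lemma 3.5], which requires $\xi(y-x)+\xi(x-y)\le0$. Adding (1.2) to the same inequality with $x$ and $y$ exchanged then shows that $f$ is monotone. This leaves open how, and at what cost, the nonmonotone problems in the class can be solved.

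Polynomial bounds are known for monotone variational inequalities [3] and under Minty or weak Minty conditions [4, 5]. For bimatrix games, Kannan and Theobald [6] and Alon, Lee and Shraibman [7] gave upper bounds in terms of the rank and of a covering number of the sum of the payoff matrices.

In the other direction, Hirsch, Papadimitriou and Vavasis [8] proved that Brouwer fixed points on the cube with the maximum norm require exponentially many queries. Their bound was sharpened in [9], extended to randomized methods in [10, 11] and extended to the Euclidean norm in [12]. An exponential bound for min-max problems appears in [13]. These lower bounds concern particular norms and domains. For general convex sets, Lin and Sternfeld [14] proved the qualitative result that a closed convex set with the fixed point property for Lipschitz maps is compact.

We show that one geometric quantity governs the whole range between the monotone case and the Brouwer case. Let $N(r)$ be the least number of closed $|\cdot|$-balls of radius $r$, centered in $C$, that cover $C$. Let $Q(\varepsilon)$ be the number of queries needed for an $\varepsilon$-solution of Minty type, under the normalization and the Lipschitz condition of Section 2. For $1<p\le2$, Theorem 4.2 gives
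$$\varepsilon^{3/p}N(A\varepsilon^{1/p})\ \lesssim\ Q(\varepsilon)+1\ \lesssim\ \varepsilon^{-q}N(\varepsilon^{1/p}/A),\tag{1.3}$$
where $A$ depends only on $p$. The left inequality holds in every Banach space and for randomized methods. The right inequality holds in superreflexive spaces, which include the uniformly smooth spaces of [2], with $q$ depending only on $E$.

The lower bound is the main point, since it assumes nothing about the shape of $C$ or of the seminorm and is linear in the covering number. The idea of hiding a solution at the end of a path comes from [8], and our symmetry argument is in the spirit of Aaronson's relational adversary [15]. What we add is a construction that needs no coordinate system, no interior points and no control of angles, together with a way to hide a path whose number of segments is nearly the covering number. The upper bound combines enumeration of a net, as in [6, 7], with a standard regret estimate and the KKM step of [1, 2].

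Section 2 fixes the setting. Section 3 constructs the hard problems. Section 4 contains the iterative scheme, the proof of (1.3) and its consequences. Section 5 treats Lipschitz fixed point problems, and Section 6 concludes.

## 2 Preliminaries

Except in Section 3, we normalize so that $\operatorname{diam}C\le1$ and $|w|\le\|w\|$. We call $F$ *admissible* if:

- (A1) $F(x,x)=0$ for $x\in C$;
- (A2) $F(x,y)+F(y,x)\le|y-x|^p$ for $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;
- (A4) $F(x,\cdot)$ is convex and $1$-Lipschitz for $x\in C$.

Apart from the Lipschitz bound, these follow from the conditions placed on $f$ and $\varphi$ in [2]. Other values of the diameter and of the Lipschitz constant are handled by rescaling.

**Definition 2.1** A point $x\in C$ is an *$\varepsilon$-solution* if
$$F(y,x)\le3|x-y|^p+\varepsilon,\quad\forall y\in C.$$
It is a *primal $\varepsilon$-solution* if $F(x,y)\ge-\varepsilon$ for all $y\in C$.

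The first notion is an approximate form of the Minty-type reformulation in [2, Lemma 3.1]. For $\xi=0$ it is the usual dual gap criterion. The next lemma shows that the factor $3$ does not change the exact solutions.

**Lemma 2.2** *Let $F$ be admissible. The $0$-solutions are exactly the solutions of (1.1). If $p\le2$, $0<\varepsilon\le1$ and every $F(\cdot,y)$ is $1$-Lipschitz, then every $\varepsilon$-solution is a primal $5\varepsilon^{1-1/p}$-solution.*

*Proof* A solution is a $0$-solution by (A2). Let $x$ be an $\varepsilon$-solution, let $y\in C$, and put $y_t=x+t(y-x)$ for $0<t\le1$. From $0=F(y_t,y_t)\le(1-t)F(y_t,x)+tF(y_t,y)$ we get
$$F(y_t,y)\ge-3t^{p-1}-\varepsilon/t.$$
For $\varepsilon=0$, let $t\downarrow0$ and use (A3). For the last assertion take $t=\varepsilon^{1/p}$. □

A *query* at $x\in C$ returns the whole function $F(x,\cdot)$. A method knows $E$, $C$ and $\xi$, makes queries adaptively, and outputs a point of $C$. Let $Q^{\rm det}(\varepsilon)$ be the least $k$ such that some deterministic method with at most $k$ queries finds an $\varepsilon$-solution of every admissible $F$. Define $Q^{\rm ran}(\varepsilon)$ likewise for randomized methods that succeed with probability at least $2/3$ on each $F$. The value $\infty$ is allowed.

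**Lemma 2.3** *If $F$ is admissible and $Y\subset C$ is finite and nonempty, there is $x^*\in\operatorname{co}Y$ with $F(y,x^*)\le|x^*-y|^p$ for all $y\in Y$.*

*Proof* This is the KKM step of [1, 2]. The sets $G(y)=\{x\in\operatorname{co}Y:F(y,x)\le|x-y|^p\}$ are compact. If $x$ is a convex combination of points $y_i\in Y$, then (A1) and (A4) give $F(x,y_i)\ge0$ for some $i$, and so $x\in G(y_i)$ by (A2). Fan's lemma [16] yields a common point. □

If $E$ is superreflexive, it has an equivalent norm with modulus of convexity of some power type $q\ge2$ [17], and the $q$th power of that norm is uniformly convex [18]. Hence there is a continuous function $\omega:C\to[0,B_0]$, with $B_0$ depending only on $E$, such that
$$\omega(\lambda x+(1-\lambda)y)\le\lambda\omega(x)+(1-\lambda)\omega(y)-\lambda(1-\lambda)\|x-y\|^q\tag{2.1}$$
for $x,y\in C$ and $\lambda\in[0,1]$. In a Hilbert space, $q=2$ and $B_0=1$. The following regret estimate is standard (cf. [19]).

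**Lemma 2.4** *Let $E$ be superreflexive, $0<\eta\le1$, $\mu=2(8/\eta)^{q-1}$ and $T=\lceil2\mu B_0/\eta\rceil$. Let $h_1,\dots,h_T$ be convex $4$-Lipschitz functions on $C$, and let $x_t$ minimize $\Phi_t=\mu\omega+\sum_{i<t}h_i$ over $C$. Then*
$$\frac1T\sum_{t=1}^T\big(h_t(x_t)-h_t(y)\big)\le\eta,\quad\forall y\in C.$$

*Proof* Minimizers exist by weak compactness, and (2.1) gives $\Phi_t(y)\ge\Phi_t(x_t)+\mu\|y-x_t\|^q$. Using this for $t$ and $t+1$, we obtain
$$2\mu\|x_t-x_{t+1}\|^q\le h_t(x_t)-h_t(x_{t+1})\le4\|x_t-x_{t+1}\|.$$
Thus $\|x_t-x_{t+1}\|\le\eta/8$ and $h_t(x_t)-h_t(x_{t+1})\le\eta/2$. Summing $h_t(x_{t+1})\le\Phi_{t+1}(x_{t+1})-\Phi_t(x_t)$ gives $\sum_th_t(x_{t+1})\le\sum_th_t(y)+\mu B_0$. Finally, $\mu B_0/T\le\eta/2$. □

We also need the conditional form of the Lovász local lemma. The version below is [20, Theorem 2.1] with all weights equal to $2\theta$.

**Lemma 2.5** *Consider finitely many independent random variables and finitely many bad events determined by them. Suppose that each bad event has probability at most $\theta>0$ and shares variables with at most $\Delta\ge1$ other bad events, where $4\theta\Delta\le1$. Then, with positive probability, no bad event occurs. Conditioning on this at most doubles the probability of any event that is determined by the variables and shares variables with at most $\Delta$ bad events.*

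## 3 Equilibrium problems with a hidden solution

In this section $|\cdot|$ is an arbitrary continuous seminorm, and $C$ has $|\cdot|$-diameter at most $D$. Distances refer to $|\cdot|$ unless stated otherwise. Later we apply the results to a rescaled seminorm.

**Lemma 3.1** *Suppose that $C$ contains $n$ points at mutual distances greater than $100$, where $2\le n\le\infty$. After a translation of $C$, there are $e\in E$, a linear functional $\ell$ and a set $S\subset\ker\ell$ such that:*

(i) *$|e|=\ell(e)=1$ and $|\ell(x)|\le|x|$ for all $x$;*

(ii) *$\#S\ge n/(2D)$, and distances between distinct points of $S$ lie in $(49,D]$;*

(iii) *$\operatorname{co}S+[-12,12]e\subset C$.*

*Proof* Note that $D>100$. Take two of the given points, $a$ and $b$. Put $e=(b-a)/|b-a|$ and $o=(a+b)/2$, and obtain $\ell$ from the Hahn–Banach theorem. Then $o+[-50,50]e\subset C$.

By the pigeonhole principle, $\ell$ varies by at most $1$ on some set $P$ of at least $n/(2D)$ of the given points. The set $P'=(P+o)/2$ satisfies $P'+[-25,25]e\subset C$. Translate so that $0\in P'$. Then $|\ell|\le1/2$ on $P'$, and $S=\{u-\ell(u)e:u\in P'\}$ has the required properties. □

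Fix $e$, $\ell$ and $S$ as in Lemma 3.1. Write $x=z+se$, with *height* $s=s(x)=\ell(x)$ and *horizontal part* $z=z(x)$. For $x'=z'+s'e$ put
$$d(x,x')=|z-z'|+|s-s'|,\qquad\text{so that}\qquad|x-x'|\le d(x,x')\le3|x-x'|.$$
We write $[s]_a$ for the point of $[-a,a]$ nearest to $s$.

**Definition 3.2** A *polygon* is a sequence $\mathbf v=(v_0,\dots,v_M)$ in $S$, where $1\le M\le\infty$, with segments $\sigma_i=[v_{i-1},v_i]$. Two segments *conflict* if their distance is at most $8$. The polygon is *simple* if $\sigma_i$ and $\sigma_j$ do not conflict whenever $|i-j|\ge2$. A point $x$ is *terminal* if $M<\infty$ and $|z(x)-v_M|<1$.

Let $\mathbf v$ be simple. List its vertices and segments in order by
$$K_{2i}=\{v_i\},\qquad K_{2i-1}=\sigma_i,$$
and put $K_n=\{v_0\}$ for $n<0$ and $K_n=\{v_M\}$ for $n>2M$. Define
$$d_n(z)=\operatorname{dist}(z,K_n),\qquad\rho(z)=\inf_i\operatorname{dist}(z,\sigma_i),\qquad w_i(z)=(4-\operatorname{dist}(z,\sigma_i))_+.$$
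At most two of the numbers $w_i(z)$ are nonzero, and their indices are consecutive. When $\rho(z)<4$, define the position of $z$ along the polygon by
$$t(z)=\frac{\sum_i(2i-1)w_i(z)}{\sum_iw_i(z)}\ge1.$$
For $0\le n\le2M$, the set $K_n$ lies in a segment $\sigma_i$ with $|n-(2i-1)|\le1$. Hence
$$0\le n\le2M,\quad d_n(z)<4\quad\Longrightarrow\quad|t(z)-n|\le3.\tag{3.1}$$

Put $\beta(x)=\min\{1,(3-\rho(z))_+,(6-s)_+\}$ and $\tau(x)=t(z)-[s]_5$. Define
$$\psi_n(x)=\beta(x)\,(1-|\tau(x)-n|)_++(1-\beta(x))\,\mathbf 1_{\{n=0\}},\qquad n\in\mathbb Z,$$
where the first term is read as zero if $\beta(x)=0$. These weights are nonnegative and sum to one. Next put
$$X_\downarrow=\{\rho(z)\le1,\ |s|\le4\}\cup\{d_0(z)\le1,\ s\ge0\}\cup\{s\ge7\}\subset E,$$
$$g(x)=\max\{-1,\,1-2d(x,X_\downarrow)\}.$$
Since $g=1$ for $s\ge7$ and $g=-1$ for $s\le-5$, we have
$$g(x)\,([s]_{12}-s)=-\big|[s]_{12}-s\big|.\tag{3.2}$$
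Finally, define
$$H_x(y)=\sum_n\psi_n(x)\,d_n(z(y))+g(x)\,s(y),\qquad f_{\mathbf v}(x,y)=H_x(y)-H_x(x).\tag{3.3}$$

Informally, a point near the polygon is pulled forward along it at negative heights and backward at positive heights. A point far from the polygon, or high above it, is pulled toward $v_0$. Points are pushed down on $X_\downarrow$ and up away from $X_\downarrow$. We show that these forces can balance only at terminal points.

**Lemma 3.3** *For all $x,x',y\in E$,*
$$\sum_n|\psi_n(x)-\psi_n(x')|+|g(x)-g(x')|\le24\min\{1,d(x,x')\},\tag{3.4}$$
$$|f_{\mathbf v}(x,y)+f_{\mathbf v}(y,x)|\le24\min\{d(x,y),d(x,y)^2\},\tag{3.5}$$
$$|f_{\mathbf v}(x,y)-f_{\mathbf v}(x',y)|\le(24d(x,y)+1)\,d(x,x').\tag{3.6}$$
*Moreover, $f_{\mathbf v}(x,\cdot)$ is convex and $1$-Lipschitz for $d$.*

*Proof* The left side of (3.4) is at most $4$, so we may assume $d:=d(x,x')<1$. The function $\beta$ is $1$-Lipschitz and $g$ is $2$-Lipschitz. If $\beta$ vanishes at $x$ or at $x'$, the left side is therefore at most $4d$.

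Otherwise $\rho(z),\rho(z')<3$, and some $\sigma_i$ is at distance less than $4$ from both $z$ and $z'$. Reading $w_0$ and $w_{M+1}$ as zero, at both points we have
$$t=2i-1+2\,\frac{w_{i+1}-w_{i-1}}{w_{i-1}+w_i+w_{i+1}},$$
with denominator at least $1$. This gives $|t(z)-t(z')|\le10|z-z'|$, and so $|\tau(x)-\tau(x')|\le10d$. The map $\tau\mapsto((1-|\tau-n|)_+)_n$ is $2$-Lipschitz into $\ell_1$. Thus the left side of (3.4) is at most $2d+20d+2d$.

Each $H_x$ is convex and $1$-Lipschitz for $d$. By (3.4), $H_x-H_{x'}$ is Lipschitz for $d$ with constant $24\min\{1,d(x,x')\}$. The remaining assertions follow. □

**Lemma 3.4** *Every nonterminal $x\in E$ satisfies at least one of the following.*

(H) *There are a vertex $v$, a set $\sigma$ equal to $\{v\}$ or to a segment with endpoint $v$, and $\lambda\in[0,1]$ with these properties: the weights $\psi_n(x)$ on the sets $K_n$ amount to weight $1-\lambda$ on $\{v\}$ and weight $\lambda$ on $\sigma$, and $\operatorname{dist}(z,\sigma)\ge1$.*

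(V) *$\rho(z)\le3$, $g(x)\in\{-1,1\}$ and $12+g(x)s\ge6$.*

*Proof* If $\rho(z)>3$, then $\beta(x)=0$ and (H) holds with $\sigma=\{v_0\}$. Assume $\rho(z)\le3$. If $x\in X_\downarrow$, then $g(x)=1$ and $s\ge-4$. If $d(x,X_\downarrow)\ge1$, then $g(x)=-1$ and $s\le6$. Both cases give (V).

Suppose now that $x\notin X_\downarrow$ and $d(x,X_\downarrow)<1$. Since $\rho\le d_0$, one of two cases occurs.

(a) *Either $s>6$, or $d_0(z)<2$ and $s\ge5$.* In the first event $\beta(x)=0$. In the second, (3.1) gives $\tau(x)\le-2$. In both events all the weight is on $\{v_0\}$. Also $d_0(z)>1$, because $x\notin X_\downarrow$. So (H) holds.

(b) *$\rho(z)<2$ and $|s|<5$.* Here $\beta(x)=1$ and $\tau(x)=t(z)-s$. The weights are carried by the one or two consecutive integers $n$ with $|\tau(x)-n|<1$. To obtain (H), it suffices to show that $d_n(z)\ge1$ for each of them. Suppose that $d_n(z)<1$.

- If $n>2M$, then $x$ is terminal.
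- If $n<0$, then $\tau(x)<0$, so $s>t(z)\ge1$. Since $d_0(z)<1$, we get $x\in X_\downarrow$.
- If $0\le n\le2M$, then $\rho(z)<1$, and (3.1) gives $|s|=|t(z)-\tau(x)|<4$. Again $x\in X_\downarrow$.

Each possibility contradicts our assumptions. □

**Lemma 3.5** *For every nonterminal $x\in C$ there is $y\in C$ with $d(x,y)=1$ and $f_{\mathbf v}(x,y)\le-1/3$.*

*Proof* By convexity, it suffices to find $y=z'+s'e\in C$ with $d(x,y)\ge1$ and $f_{\mathbf v}(x,y)\le-d(x,y)/3$. We choose $z'$ on the polygon and $|s'|\le12$, so that $y\in C$ by Lemma 3.1(iii).

In case (H), take $s'=[s]_{12}$. By (3.2), the vertical term contributes $-|s-s'|$ to $f_{\mathbf v}(x,y)$. If $\lambda\le2/3$, take $z'=v$. The horizontal term then contributes at most $-(1-\lambda)|z-z'|$. If $\lambda>2/3$, take a nearest point $z'$ to $z$ in $\sigma$. The horizontal term then contributes at most $(1-2\lambda)|z-z'|$. Both bounds are at most $-|z-z'|/3$, and $|z-z'|\ge1$.

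In case (V), take $z'$ with $|z-z'|\le3$, and take $s'=-12g(x)$. With $m=12+g(x)s\ge6$ we have $m\le d(x,y)\le m+3$ and
$$f_{\mathbf v}(x,y)\le3-m\le-(m+3)/3.\qquad\square$$

It remains to find long simple polygons and to show that their ends are hard to locate.

**Lemma 3.6** *Fix $u,u'\in S$. Let $v,v'$ be independent, each uniformly distributed on a finite subset of $S$ with at least $n$ points. Then $[v,v']$ conflicts with $[u,u']$ with probability at most $2D^2/n$. If $S$ is infinite, there is an infinite simple polygon.*

*Proof* Put $m=\lceil D\rceil$. If the segments conflict, there are $\lambda,\lambda'\in\{0,1/m,\dots,1\}$ with
$$|\lambda v+(1-\lambda)v'-\lambda'u-(1-\lambda')u'|\le9.$$
Fix $\lambda$ and $\lambda'$, and assume by symmetry that $\lambda\ge1/2$. Given $v'$, this inequality confines $v$ to a ball of radius $18$, which contains at most one point of $S$. Hence the probability of a conflict is at most $(m+1)^2/n\le2D^2/n$.

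If $S$ is infinite, choose the vertices independently, with $v_j$ uniform on $n_j$ points of $S$. Let $n_j$ increase so fast that $\sum_{j\ge3}2D^2j/n_{j-1}<1$. The polygon is then simple with positive probability. □

The *local data* of $\mathbf v$ at $x$ consist of the number $g(x)$, the sets $K_n$ of positive weight together with their total weights, and the segments at distance less than $4$ from $z(x)$. Indices are not included. The local data determine $f_{\mathbf v}(x,\cdot)$.

**Proposition 3.7** *Let $S$ be finite. Suppose that a randomized method asks for local data at no more than $k$ points and, for every finite simple polygon, outputs a terminal point with probability at least $2/3$. Then*
$$k+1\ge\frac{\#S}{16000D^2}.$$

*Proof* Put $Y=\#S/(80D^2)$. We must show $k+1\ge Y/200$, so we may assume $Y\ge4$. Let $M=\lfloor Y\rfloor$ and $\theta=2D^2/\#S$. Then $M\theta\le1/40$.

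For a polygon $\mathbf v$ with $M$ segments and integers $0<a<b<M$, exchange two blocks of vertices to obtain
$$\mathbf u=(v_0,\dots,v_a,\ v_{b+1},\dots,v_M,\ v_{a+1},\dots,v_b),\qquad b'=a+M-b.$$
The map $(\mathbf v,a,b)\mapsto(\mathbf u,a,b')$ is an involution. Let $\Omega$ be the set of triples with $\mathbf v$ simple, equipped with the uniform measure. Let $\Omega'\subset\Omega$ consist of the triples for which $\mathbf u$ is also simple. The involution maps $\Omega'$ onto itself.

*Step 1. The set $\Omega$ is nonempty, and $\Pr(\Omega')\ge9/10$.*

Choose $v_0,\dots,v_M$ independently and uniformly in $S$. Take as bad events the conflicts between nonadjacent segments. Each has probability at most $\theta$, by Lemma 3.6. An event that depends on four vertices shares variables with at most $8M$ bad events. So Lemma 2.5 applies with $\Delta=8M$, and the conditional distribution is uniform on the simple polygons.

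Fix $a$ and $b$. Segments common to $\mathbf v$ and $\mathbf u$ that are adjacent in $\mathbf v$ remain adjacent in $\mathbf u$. Hence, when $\mathbf v$ is simple, $\mathbf u$ can fail to be simple only if one of its two new segments conflicts with a nonadjacent segment. There are at most $2M$ such events. Each involves four distinct variables and has conditional probability at most $2\theta$. Their union has conditional probability at most $4M\theta\le1/10$.

*Step 2. The exchange is visible only near the cuts.*

Let $U(\mathbf v,a,b)$ be the set of $x$ such that $\operatorname{dist}(z(x),\sigma_i)<4$ for some $i$ with $|i-a|\le5$ or $|i-b|\le5$. Let $(\mathbf v,a,b)\in\Omega'$ and
$$x\notin U(\mathbf v,a,b)\cup U(\mathbf u,a,b').$$
Since $v_M=u_{b'}$, the point $x$ is not terminal for $\mathbf v$. We claim that the two polygons have the same local data at $x$.

If neither polygon has a segment at distance less than $4$ from $z(x)$, the local data depend only on $x$ and on $v_0=u_0$. Otherwise, by symmetry, we may suppose that a segment $\sigma_i$ of $\mathbf v$ has this property. Then $|i-a|>5$ and $|i-b|>5$. So $\sigma_i$ is also a segment of $\mathbf u$, with some index $i'$, and $|i'-b'|>5$. If $i>b$, this last inequality says that $M-i>5$. Therefore the vertices $v_j$ with $j\ge0$ and $|j-i|\le4$ all exist and lie in one of the three blocks.

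Both polygons are simple, so in each of them only $\sigma_i$ and its neighbors can be at distance less than $4$ from $z(x)$. These segments and $v_0$ determine $\beta(x)$, $g(x)$ and the offset $\tau(x)-2i$. Moreover, $(1-|\tau(x)-n|)_+$ vanishes unless $|n-(2i-1)|<8$. The corresponding sets $K_n$ involve only the vertices just listed, and the exchange keeps these vertices together and in order. This proves the claim.

*Step 3. Conclusion.*

By averaging, some deterministic method with $k$ queries succeeds with probability at least $2/3$ on $\Omega$. Let $x_1(\mathbf v),\dots,x_{k+1}(\mathbf v)$ be its queries followed by its output. Let $\mathcal E_1$ be the event that one of these points lies in $U(\mathbf v,a,b)$.

Given $\mathbf v$, a fixed point lies in $U(\mathbf v,a,b)$ only if $\{a,b\}$ meets a fixed set of at most $12$ integers. Hence
$$\Pr(\mathcal E_1)\le\frac{24(k+1)}{M-1}.$$
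Let $\mathcal E_2$ be the image of $\mathcal E_1\cap\Omega'$ under the involution. Then $\Pr(\mathcal E_2)\le\Pr(\mathcal E_1)$.

Take a triple in $\Omega'\setminus(\mathcal E_1\cup\mathcal E_2)$. By Step 2 and induction on $j$, we have $x_j(\mathbf v)=x_j(\mathbf u)$, and this point lies outside both $U(\mathbf v,a,b)$ and $U(\mathbf u,a,b')$. In particular, the output is not terminal for $\mathbf v$. Consequently,
$$\frac23\le\frac1{10}+\frac{48(k+1)}{M-1},$$
which gives $k+1\ge(M-1)/100\ge Y/200$. □

## 4 Approximation and complexity theorems

We return to the normalization of Section 2 and begin with the iterative scheme.

**Theorem 4.1** *Let $E$ be superreflexive, $1<p\le2$ and $0<\varepsilon\le1$, and let $F$ be admissible. Put $\eta=\varepsilon/3000$, and take $\mu$ and $T$ as in Lemma 2.4. Suppose that the $|\cdot|$-balls of radius $\eta^{1/p}$ about $c_1,\dots,c_n\in C$ cover $C$. For $1\le j\le n$ and $1\le t\le T$ define*
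$$\begin{cases}
x_{j,t}=\arg\min_{y\in C}\Big\{\mu\omega(y)+\sum_{i<t}\big(F(x_{j,i},y)+\tfrac54|y-c_j|^p\big)\Big\},\\[4pt]
m_j=\frac1T\sum_{t=1}^T|x_{j,t}-c_j|^p,\qquad k\in\arg\min_jm_j,\\[4pt]
\bar x=\frac1T\sum_{t=1}^Tx_{k,t}.
\end{cases}\tag{4.1}$$
*Then $\bar x$ is an $\varepsilon$-solution.*

*Proof* By convexity and $p\le2$,
$$(a+b)^p\le\tfrac98a^p+9b^p,\qquad a,b\ge0.\tag{4.2}$$
The summands in the first line of (4.1) are convex and $4$-Lipschitz on $C$. So Lemma 2.4 and (A1) give
$$\tfrac54m_j\le\frac1T\sum_tF(x_{j,t},y)+\tfrac54|y-c_j|^p+\eta,\quad\forall y\in C.\tag{4.3}$$

*Step 1. We have $m_k\le90\eta$.* Apply Lemma 2.3 to the set of all points $x_{j,t}$ to obtain $x^*$. Choose $j$ with $|x^*-c_j|^p\le\eta$. By (4.2),
$$F(x_{j,t},x^*)\le\tfrac98|x_{j,t}-c_j|^p+9\eta.$$
Taking $y=x^*$ in (4.3) gives $\frac54m_j\le\frac98m_j+\frac{45}4\eta$. Thus $m_k\le m_j\le90\eta$.

*Step 2. The point $\bar x$ is an $\varepsilon$-solution.* Let $y\in C$. By (A4), (A2), (4.2) and (4.3),
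$$F(y,\bar x)\le\frac1T\sum_t\big(|y-x_{k,t}|^p-F(x_{k,t},y)\big)\le\tfrac{19}8|y-c_k|^p+9m_k+\eta.$$
Since $|\bar x-c_k|^p\le m_k$, we also have $|y-c_k|^p\le\frac98|y-\bar x|^p+9m_k$. Therefore
$$F(y,\bar x)\le3|y-\bar x|^p+31m_k+\eta\le3|y-\bar x|^p+\varepsilon.\qquad\square$$

Inequality (4.3) remains true if each $F(x_{j,i},\cdot)$ in (4.1) is replaced by a $1$-Lipschitz affine minorant that vanishes at $x_{j,i}$. So one subgradient per query is enough.

We can now prove the main result.

**Theorem 4.2** *Let $E$ be a Banach space, and let $C\subset E$ be nonempty, closed and convex with $\operatorname{diam}C\le1$. Let $|\cdot|\le\|\cdot\|$ be a seminorm, $1<p\le2$ and $0<\varepsilon\le1$. There is a constant $A$, depending only on $p$, such that the following hold.*

(1) *We have*
$$Q^{\rm ran}(\varepsilon)+1\ge\frac{\varepsilon^{3/p}}{32000}\,N(A\varepsilon^{1/p}).$$
*This remains true if primal $\varepsilon$-solutions are also accepted as output.*

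(2) *If $N(A\varepsilon^{1/p})=\infty$, then some continuous admissible $F$ has neither an $\varepsilon$-solution nor a primal $\varepsilon$-solution.*

(3) *If $E$ is superreflexive, there are $B$ and $q$, depending only on $E$, such that*
$$Q^{\rm det}(\varepsilon)\le B\varepsilon^{-q}N\big((\varepsilon/3000)^{1/p}\big).$$
*For Hilbert spaces, $q=2$ and $B$ is absolute.*

*Proof* Part (3) follows from Theorem 4.1, which uses at most $nT$ queries. For (1) and (2), put
$$r=6000^{-1/(p-1)},\qquad\delta=(2000\varepsilon/r)^{1/p},\qquad A=100(2000/r)^{1/p}.$$
Then $A\varepsilon^{1/p}=100\delta$. If $N(100\delta)=1$, there is nothing to prove. Otherwise $\delta<1/100$, and a greedy choice gives $N(100\delta)$ points of $C$ at mutual $|\cdot|$-distances greater than $100\delta$. We apply Section 3 to the seminorm $\delta^{-1}|\cdot|$ with $D=1/\delta$. In terms of the original seminorm,
$$|x-y|/\delta\le d(x,y)\le3|x-y|/\delta.$$
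For a simple polygon $\mathbf v$, set
$$F_{\mathbf v}=\frac{\delta^p}{250}\,f_{\mathbf v}.$$

*Step 1. The bifunction $F_{\mathbf v}$ is admissible.* Since $1<p\le2$, inequality (3.5) gives
$$F_{\mathbf v}(x,y)+F_{\mathbf v}(y,x)\le\frac{24\delta^p}{250}\,d(x,y)^p\le|x-y|^p.$$
Condition (A1) is clear. Condition (A4) and continuity, hence (A3), follow from Lemma 3.3.

*Step 2. Every $\varepsilon$-solution and every primal $\varepsilon$-solution is terminal.* Let $x\in C$ be nonterminal, and take $y$ from Lemma 3.5. Then $F_{\mathbf v}(x,y)\le-\delta^p/750<-\varepsilon$, so $x$ is not a primal $\varepsilon$-solution.

Put $y_r=x+r(y-x)$. By convexity, $f_{\mathbf v}(x,y_r)\le-r/3$, and then (3.5) gives $f_{\mathbf v}(y_r,x)\ge r/3-24r^2$. Since $|x-y_r|\le r\delta$,
$$F_{\mathbf v}(y_r,x)-3|x-y_r|^p\ge\delta^p\Big(\frac r{750}-4r^p\Big)=\frac{r\delta^p}{1500}>\varepsilon.$$
So $x$ is not an $\varepsilon$-solution.

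*Step 3. Conclusion.* Let $n$ be finite with $2\le n\le N(100\delta)$. Lemma 3.1 gives a finite set $S$ with $\#S\ge\delta n/2$. A query to $F_{\mathbf v}$ can be answered from the local data. Hence Step 2 and Proposition 3.7 yield
$$Q^{\rm ran}(\varepsilon)+1\ge\delta^3n/32000.$$
As $\delta\ge\varepsilon^{1/p}$, this proves (1). If $N(100\delta)=\infty$, Lemmas 3.1 and 3.6 give an infinite simple polygon. It has no terminal points, so Step 2 proves (2). □

For $p=2$ in a Hilbert space, the lower bound already holds for Lipschitz variational inequalities.

**Corollary 4.3** *Let $E$ be a Hilbert space and $p=2$. Parts (1) and (2) of Theorem 4.2 remain true for the subclass of admissible bifunctions $F(x,y)=\langle Gx,y-x\rangle$ in which $G:C\to E$ is $3$-Lipschitz.*

*Proof* Keep the notation of the last proof, so that $r=1/6000$. In (3.3), replace each function $d_n\circ z$ by its Moreau envelope with parameter $\delta^2/450$. The function $d_n\circ z$ is $3/\delta$-Lipschitz in norm, so its envelope lies between $d_n\circ z-1/100$ and $d_n\circ z$. The envelope is convex and $1$-Lipschitz for $d$, and its gradient is $450/\delta^2$-Lipschitz. Denote the modified functions by $\tilde H_x$ and $\tilde f$. Lemma 3.3 still holds for them.

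Put $Gx=(\delta^2/250)(\nabla\tilde H_x)(x)$. This vector is determined by the local data, and $\|Gx\|\le1$. By (3.4), $G$ is Lipschitz with constant $(450+216)/250<3$. Convexity gives $\langle Gx,y-x\rangle\le\delta^2\tilde f(x,y)/250$, which implies (A2).

For $x$ and $y$ as in Lemma 3.5, we have $\tilde f(x,y)\le-1/3+1/100$. Hence $\langle Gx,y-x\rangle<-\varepsilon$. By (3.6), $\tilde f(y_r,y)\le-0.3$. Since $x-y_r=-\frac r{1-r}(y-y_r)$,
$$\langle Gy_r,x-y_r\rangle-3|x-y_r|^2\ge r\delta^2\Big(\frac{0.3}{250}-3r\Big)>\varepsilon.$$
Step 3 of the last proof now applies unchanged. □

Theorem 4.2 divides the problems into three regimes. By the *rank of $\xi$ on $C$* we mean the dimension of $\operatorname{span}(C-C)$ modulo the kernel of $|\cdot|$.

**Corollary 4.4** *Let $E$ be superreflexive and $1<p\le2$.*

(1) *If the rank of $\xi$ on $C$ is finite, then $Q^{\rm det}(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.*

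(2) *If the rank is infinite and $C$ is $|\cdot|$-totally bounded, then $Q^{\rm det}(\varepsilon)$ is finite for all $\varepsilon>0$, but $Q^{\rm ran}(\varepsilon)$ grows faster than every power of $1/\varepsilon$.*

(3) *If $C$ is not $|\cdot|$-totally bounded, then for some $\varepsilon>0$ an admissible problem has no $\varepsilon$-solution, and hence no solution.*

*In cases (1) and (2), every admissible problem has a solution.*

*Proof* If the rank is $k<\infty$, then $N(r)=O(r^{-k})$. If the rank is at least $k$, the image of $C$ modulo the kernel contains a $k$-simplex, so $N(r)\ge c_kr^{-k}$ with $c_k>0$. Parts (1)–(3) now follow from Theorem 4.2.

In cases (1) and (2), take a weakly convergent subsequence of a sequence of $1/n$-solutions. It converges in $|\cdot|$, because the image of $C$ in the completed quotient space is relatively compact. Each $F(y,\cdot)$ is weakly lower semicontinuous, so the limit is a $0$-solution. Lemma 2.2 finishes the proof. □

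**Example 4.5** Let $C$ be a ball of diameter one in a Hilbert space, and let $Q$ denote either $Q^{\rm det}$ or $Q^{\rm ran}$.

(a) In $\ell_2$, let $\xi(w)=\sum_j\lambda_jw_j^2$ with $1\ge\lambda_j\downarrow0$, and put $a_j=\sqrt{\lambda_j}/2$. Comparison of volumes gives
$$\prod_{a_j>r}\frac{a_j}r\le N(r)\le\prod_{a_j>r/2}\frac{6a_j}r.$$
For fixed $\alpha>0$ and $\varepsilon\to0$, Theorem 4.2 yields
$$\lambda_j=j^{-\alpha}:\quad\log Q(\varepsilon)\asymp\varepsilon^{-1/\alpha};\qquad\quad\lambda_j=\exp(-\alpha j):\quad\log Q(\varepsilon)=\frac{\log^2(1/\varepsilon)}{4\alpha}+O\Big(\log\frac1\varepsilon\Big).$$

(b) Let $E=H^1_0$ of a smooth bounded domain in $\mathbb R^m$, $m\in\{2,3\}$, and let $\xi$ be a normalized positive multiple of $\|\cdot\|_{L^4}^2$. Then $\log N(r)\asymp r^{-m}$ [21], and so $\log Q(\varepsilon)\asymp\varepsilon^{-m/2}$. The lower bound concerns the whole class with this $\xi$, and not the Navier–Stokes operator of Example 1.1(c) in particular.

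The lower bound fails for every $p>2$, as the next result shows.

**Proposition 4.6** *If $E$ is superreflexive and $p>2$, then $Q^{\rm det}(\varepsilon)=O(\varepsilon^{-2q})$, whatever the covering numbers of $C$.*

*Proof* By (A4), each $F(x,\cdot)$ has a subgradient $Gx$ at $x$ of norm at most one. By (A2), $\langle Gx-Gy,x-y\rangle\ge-|x-y|^p$. We use a familiar subdivision argument. Splitting $[x,y]$ into $m$ equal parts improves the right side to $-m^{2-p}|x-y|^p$, so $G$ is monotone.

Apply Lemma 2.4 with $h_t=\langle Gx_t,\cdot\rangle$ and $\eta=\varepsilon^2/4$. By monotonicity, the average $\bar x$ of the iterates satisfies $\langle Gu,\bar x-u\rangle\le\eta$ for all $u\in C$. Given $y\in C$, take $u=\bar x+\frac\varepsilon2(y-\bar x)$. Then $F(u,y)\ge\langle Gu,y-u\rangle\ge-\varepsilon/2$, and therefore
$$F(y,\bar x)\le F(y,u)+\varepsilon/2\le|y-\bar x|^p+\varepsilon.\qquad\square$$

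## 5 Application

The construction of Section 3 also estimates the query complexity of Schauder's theorem for Lipschitz maps. Here $N$ denotes covering numbers for the norm, and a query at $x$ returns $Tx$.

**Theorem 5.1** *Let $C$ be a nonempty compact convex subset of a Banach space with $\operatorname{diam}C\le1$. Let $L>1$ and $0<\varepsilon\le1$. Let $Q_L(\varepsilon)$ be the deterministic or the randomized number of queries needed to find $x\in C$ with $\|x-Tx\|\le\varepsilon$ for every $L$-Lipschitz map $T:C\to C$. Then*
$$\frac{\varepsilon^3}{32000}\,N(A_L\varepsilon)-1\le Q_L(\varepsilon)\le N\Big(\frac\varepsilon{L+1}\Big),$$
*where $A_L$ depends only on $L$.*

*Proof* For the upper bound, evaluate $T$ on an $\varepsilon/(L+1)$-net. A net point nearest to a fixed point of $T$ has residual at most $\varepsilon$.

For the lower bound, use Section 3 with $|\cdot|=\|\cdot\|/\delta$ and $D=1/\delta$, where $\delta$ is fixed at the end of the proof. As before, we may assume $N(100\delta)\ge2$. Write $\|w\|_d=d(w,0)$, and let $R(w)=w/\max\{1,\|w\|_d\}$. This map is $2$-Lipschitz for $d$.

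For each point or segment $K$ with endpoints in $S$, fix a $1$-Lipschitz retraction $\pi_K$ of $\ker\ell$ onto $K$. Such a map is obtained by truncating a norming functional for the direction of $K$. It satisfies $|z-\pi_Kz|\le2\operatorname{dist}(z,K)$. For a simple polygon define
$$Tx=x+\frac12\sum_n\psi_n(x)R\big(\pi_{K_n}z+[s]_{12}e-x\big)+\frac1{100}\sum_iw_i(z)R\big(\pi_{\sigma_i}z-12g(x)e-x\big).\tag{5.1}$$

Since $\sum_iw_i\le8$, the point $Tx$ is a convex combination of $x$ and of points of $\operatorname{co}S+[-12,12]e$. Thus $T(C)\subset C$. The value $Tx$ is determined by the local data. By (3.4) and the bound $\sum_i|w_i(z)-w_i(z')|\le4|z-z'|$, the map $T$ is Lipschitz in norm with an absolute constant $L_0$.

We claim that $d(x,Tx)\ge1/250$ for every nonterminal $x$. We use Lemma 3.4.

In case (H), the first sum in (5.1) equals
$$W=(1-\lambda)R(y'-x)+\lambda R(y''-x),\qquad y'=v+[s]_{12}e,\quad y''=\pi_\sigma z+[s]_{12}e.$$
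Both $y'$ and $y''$ lie in the convex set $\Sigma=\sigma+[s]_{12}e$. Put $\varrho=d(x,\Sigma)\ge1$, and note that $d(x,y'')\le2\varrho$. Then $W=\alpha(y-x)$ for some $y\in\Sigma$ and $\alpha\ge\lambda/(2\varrho)$, so $\|W\|_d\ge\lambda/2$. The two values of $R$ are unit vectors, so also $\|W\|_d\ge1-2\lambda$. Hence $\|W\|_d\ge1/5$, and
$$d(x,Tx)\ge\frac1{10}-\frac8{100}=\frac1{50}.$$

In case (V), apply the functional $-g(x)\ell$ to $Tx-x$. By (3.2), the first sum contributes a nonnegative amount. Put $m=12+g(x)s\ge6$. Each value of $R$ with positive weight in the second sum contributes at least $m/(m+8)\ge3/7$, and $\sum_iw_i(z)\ge1$. Hence $d(x,Tx)\ge3/700$. This proves the claim.

Let $\gamma=\min\{1,(L-1)/L_0\}$. The map $(1-\gamma)I+\gamma T$ is $L$-Lipschitz, and it moves each nonterminal point by at least $\gamma\delta/750$ in norm. Take $\delta=1000\varepsilon/\gamma$. Then every point with residual at most $\varepsilon$ is terminal. Lemma 3.1 and Proposition 3.7 give the lower bound with $A_L=10^5/\gamma$. □

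**Remark 5.2** For a ball in any $n$-dimensional normed space, Theorem 5.1 gives a randomized lower bound of order $\varepsilon^3(c_L/\varepsilon)^n$, with $c_L>0$ independent of $n$ and of the norm. For the cube with the maximum norm, the sharper exponent $n-1$ is known [9, 10]. Theorem 5.1 also covers infinite-dimensional sets, and it can be viewed as a quantitative counterpart of the theorem of Lin and Sternfeld [14].

## 6 Conclusion

Let $\xi=|\cdot|^p$ with $1<p\le2$, and consider relaxed $\xi$-monotone mixed equilibrium problems that are Lipschitz in the second variable. In superreflexive spaces, the cost of an $\varepsilon$-solution of Minty type is the covering number of the feasible set at scale $\varepsilon^{1/p}$, up to constants in the scale and a polynomial factor. The lower bound holds in all Banach spaces and also for primal approximate solutions. We have not determined the optimal polynomial factors, a matching upper bound for the primal criterion, or the complexity for nonconvex $\xi$.
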